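# Path–Diamond Characterization of When Absent Products Strengthen SDP-RLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDP-RLT relaxation for quadratic terms in box-constrained variables is used in two forms. The sparse form imposes the McCormick inequalities only for products that occur in the problem, while the dense form imposes them for all pairs of variables. We determine which of the additional inequalities have any effect. Those of a set of absent products strengthen the sparse relaxation if and only if some pair in the set is joined by an induced path through a squared variable, or is the missing edge of an induced diamond minor. For bilinear terms, the two forms therefore coincide exactly when every block of the graph of terms is a clique or a cycle. When this graph is 3-connected, not a single inequality of an absent product can be removed from the dense form. We also show that the worst ratio between the two optimal values is exactly $3/2$, and give a sharp refinement in terms of the spectral radius of the graph of omitted pairs.

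## 1 Introduction

Consider a problem in variables $x\in[-1,1]^n$ in which some of the products $x_ix_j$ occur. The reformulation-linearization technique (RLT) replaces each product by a new variable subject to the McCormick inequalities [15]. The SDP-RLT relaxation adds a positive semidefinite constraint on a lifted matrix. That matrix has an entry for every pair of variables, so one must decide whether to impose the McCormick inequalities on the entries of absent products. They are imposed in [1, 6, 17], which gives the *dense* relaxation. They are left out in [12, 19], which gives the *sparse* relaxation.

This paper asks when the decision matters. Without the semidefinite constraint it never does, since the inequalities of an absent product involve a variable that occurs nowhere else. With that constraint, the question is whether a partial matrix that has a positive semidefinite completion also has one whose new entries lie in their McCormick intervals.

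Let $G(V,E)$ have a vertex for each variable and an edge for each bilinear term, and let $Q\subseteq V$ index the variables whose squares occur. Call a pair $ij$ of distinct vertices **effective** if one of the following holds.

- **(P)** Some induced path from $i$ to $j$ has an interior vertex in $Q$.
- **(D)** There are disjoint vertex sets $I\ni i$, $J\ni j$, $C$ and $D$, each inducing a connected subgraph, such that no edge joins $I$ and $J$, and each of the other five pairs of sets is joined by an edge.

Condition (D) says that $ij$ is the missing edge of an induced minor isomorphic to the diamond $K_4-e$. An edge of $G$ is never effective.

Our main result is that the McCormick inequalities of a set of non-edges strengthen the sparse relaxation if and only if the set contains an effective pair. In particular, pairs that are useless one at a time are useless together. For $Q=\emptyset$, the sparse and dense relaxations agree exactly when every block of $G$ is complete or a cycle. At the other extreme, if $G$ is 3-connected, every inequality of every absent product is needed to describe the dense relaxation.

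We then bound the loss in optimal value. The worst ratio is $3/2$, and it is attained with three variables. If $Q=\emptyset$ and the omitted pairs form a graph of spectral radius $\rho$, the ratio is at most $(3\rho+2)/(2\rho+2)$. This is best possible for every positive integer $\rho$, so the worst case for a single omitted pair is $5/4$.

Section 2 recalls two completion theorems, and Section 3 defines the relaxations. The characterization is proved in Section 4 and the ratio bounds in Section 5. Section 6 summarizes the results and states what remains open.

### 1.1 Related work

Watanabe, Sato, Nakata and Kobayashi [19] proved that, for $Q=\emptyset$, the sparse SDP-RLT relaxation equals the RLT relaxation exactly when $G$ is a forest. We use their reduction to a completion problem for a Schur complement. In their work the entries on non-edges carry no linear constraints, and our question concerns those entries. Anstreicher [1] compares the dense relaxation with RLT, and Qiu and Yıldırım [17] characterize the instances on which it is exact.

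Constraints for absent monomials have mainly been studied for their computational cost. Dalkiran and Sherali [4] showed that they can be dropped from linear RLT without losing convergence of branch-and-bound. Günlük et al. [12] recover the sparse SDP bound by sparse linear cuts, and their experiments include McCormick inequalities both on the support and on all pairs. We know of no earlier characterization of when the sparse and dense feasible regions agree.

The closest completion result is that of Drew and Johnson [8]. A pattern guarantees a doubly nonnegative completion whenever its specified principal submatrices are doubly nonnegative if and only if all its blocks are cliques. Kim, Kojima and Toh [13] applied this to quadratic programs. Our hypothesis is global positive semidefinite completability, and our bounds are two-sided and depend on $x$. Moreover, our lifted matrix has a fully specified row, so its pattern is of their type only when $G$ is a disjoint union of cliques. Azuma, Kim and Yamashita [2] use patterns whose blocks are cycles and edges to compare doubly nonnegative and completely positive relaxations. Squared variables in a separator also play a role in the convex hull decomposition of Dey and Khajavirad [6].

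The graph theory we use is classical in spirit. The diamond is the Wheatstone bridge in Duffin's description of series–parallel networks [9], and Lemma 7 adapts Tutte's decomposition along separating pairs [18]. It is known that the graphs without an induced diamond minor are those whose blocks are cliques or cycles; see [5].

### 1.2 Notation

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $R\succeq0$ for positive semidefiniteness, and $\mathbf I$ for the identity matrix. The set of non-edges of $G$ is $\bar E$, and $G[U]$ is the subgraph induced by $U$. A subgraph inherits the vertices of $Q$ that it contains. In a decomposition $G=G_1\cup G_2$, the vertex sets are $V_1$ and $V_2$. A *block* is a maximal connected subgraph with no cut vertex of its own. For blocks and Menger's theorem, see [7]. Finally, $\gamma(\theta)=(\cos\theta,\sin\theta)$.

## 2 Completion on chordal graphs and cycles

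A *partial matrix* on $G$ has specified entries on the diagonal and on the edges of $G$. A *completion* is a symmetric matrix with these entries.

**Theorem 1** (Grone et al. [11]). *A partial matrix on a chordal graph has a positive semidefinite completion if and only if its principal submatrix on every clique is positive semidefinite.*

In particular, positive semidefinite matrices indexed by $V_1$ and $V_2$ that agree on $V_1\cap V_2$ have a common positive semidefinite extension $R$. We call this *gluing*. If $V_1$ and $V_2$ are disjoint, the new entries can be zero. If $V_1\cap V_2=\{v\}$ and $R_{vv}=1$, they can be taken as
$$R_{ij}=R_{iv}R_{vj}\qquad(i\in V_1\setminus\{v\},\ j\in V_2\setminus\{v\}),\tag{1}$$
because the Schur complement of $R_{vv}$ is then block diagonal.

**Theorem 2** (Barrett, Johnson and Tarazaga [3]; see also [14]). *A partial matrix on a cycle, with unit diagonal and edge entries $\cos\theta_e$, $\theta_e\in[0,\pi]$, has a positive semidefinite completion if and only if*
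$$\sum_{e\in F}(\pi-\theta_e)+\sum_{e\in E\setminus F}\theta_e\ge\pi\qquad\text{for every }F\subseteq E\text{ of odd size}.\tag{2}$$

We also need the equality case. Let $u_1,\dots,u_{k+1}$ be unit vectors with $u_{k+1}=-u_1$, and suppose that the angles $\varphi_l=\angle(u_l,u_{l+1})$ sum to $\pi$. Then
$$\angle(u_i,u_j)=\varphi_i+\dots+\varphi_{j-1}\qquad(i<j).\tag{3}$$
The spherical triangle inequality gives "$\le$", and a strict inequality would give $\angle(u_1,-u_1)<\pi$.

## 3 Sparse and dense relaxations for quadratic terms

Let $w$ collect the lifted variables $w_{ij}$ for $ij\in E$ and $w_{ii}$ for $i\in Q$. A matrix $W\in\mathbb S^n$ stands for $xx^\top$ and is subject to
$$M(x,W):=\begin{pmatrix}1&x^\top\\x&W\end{pmatrix}\succeq0,\qquad W_{ii}\le1\ \ (i\in V),\tag{4}$$
$$W_{ij}=w_{ij}\ \ (ij\in E),\qquad W_{ii}=w_{ii}\ \ (i\in Q).\tag{5}$$
The McCormick inequalities of a pair $ij$ are
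$$1+\alpha x_i+\beta x_j+\alpha\beta W_{ij}\ge0\qquad(\alpha,\beta\in\{-1,1\}).\tag{6}$$
For $A\subseteq\bar E$, define the compact convex set
$$\mathcal F_A=\{(x,w):\text{some }W\text{ satisfies (4), (5), and (6) for all }ij\in E\cup A\}.$$
The sparse and dense relaxations are $\mathcal F_{\rm sp}=\mathcal F_\emptyset$ and $\mathcal F_{\rm de}=\mathcal F_{\bar E}$. For $Q=\emptyset$, the first is the relaxation of [19]. As in that paper, the entries $W_{ii}$ with $i\notin Q$ may be raised to one without affecting feasibility.

For $x\in(-1,1)^n$, we change variables to
$$t_i=\operatorname{artanh}x_i,\qquad R_{ij}=\frac{W_{ij}-x_ix_j}{\sqrt{(1-x_i^2)(1-x_j^2)}}.$$
Then (4) says that $R\succeq0$ and $R_{ii}\le1$. Since $1+\alpha x_i=e^{\alpha t_i}\sqrt{1-x_i^2}$, the inequalities (6) become $e^{\alpha t_i+\beta t_j}+\alpha\beta R_{ij}\ge0$, that is,
$$R_{ij}\in T_{ij}:=\bigl[-e^{-|t_i+t_j|},\ e^{-|t_i-t_j|}\bigr].\tag{7}$$
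We often view $R$ as the Gram matrix of vectors $u_i$. *Switching* a vertex $v$ means negating $t_v$ and $u_v$. It preserves (4) and permutes the four inequalities of each pair containing $v$.

Call $(t,R)$ *admissible* for $G$ if $R\succeq0$, $R_{ii}\le1$ with equality for $i\notin Q$, and (7) holds on $E$. A *recompletion* of $R$ is a positive semidefinite matrix that agrees with $R$ on the diagonal and on $E$. A set of pairs is *free* in $G$ if every admissible $(t,R)$ has a recompletion satisfying (7) on all these pairs. A single pair is free if its singleton is, so every edge is free.

## 4 Path–diamond characterization

We first show that a single pair is free exactly when it is not effective. We then treat all pairs of a cycle at once, and reduce the general case to these two results.

**Lemma 3.** *For $A\subseteq\bar E$, we have $\mathcal F_A=\mathcal F_{\rm sp}$ if and only if $A$ is free.*

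*Proof.* By the change of variables, $A$ is free exactly when $\mathcal F_A$ contains all points of $\mathcal F_{\rm sp}$ with $x\in(-1,1)^n$. These points are dense in $\mathcal F_{\rm sp}$, which is convex and contains the origin. The claim follows since $\mathcal F_A$ is closed. ∎

The next lemma shows that freeness survives series and parallel composition.

**Lemma 4.** *Let $G=G_1\cup G_2$.*

*(i) Suppose that $V_1\cap V_2=\{v\}$ with $v\notin Q$, and let $i\in V_1\setminus\{v\}$ and $j\in V_2\setminus\{v\}$. Under the gluing (1), if $iv$ and $vj$ satisfy (7), then so does $ij$. Hence $ij$ is free in $G$ whenever $iv$ is free in $G_1$ and $vj$ is free in $G_2$.*

*(ii) Suppose that $V_1\cap V_2=\{i,j\}$ and $ij\notin E$. If $ij$ is free in $G_1$ and in $G_2$, then it is free in $G$.*

*Proof.* (i) Let $\sigma,\tau\in\{-1,1\}$ be the signs of $R_{iv}$ and $R_{vj}$. Then
$$0\le\sigma\tau R_{ij}\le e^{-|t_i-\sigma t_v|-|t_v-\tau t_j|}\le e^{-|t_i-\sigma\tau t_j|},$$
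which gives (7).

(ii) Fix an admissible $(t,R)$. For $k=1,2$, the $(i,j)$-entries of the recompletions of its restriction to $G_k$ form an interval $L_k$. Both intervals contain $R_{ij}$, and both meet $T_{ij}$. Three pairwise intersecting intervals have a common point. Choose recompletions on $G_1$ and $G_2$ with this entry, and glue them. ∎

We record three consequences of the definition of an effective pair.

**(O1)** A pair that is effective in an induced subgraph of $G$ is effective in $G$.

**(O2)** Let $G=G_1\cup G_2$ with $V_1\cap V_2=\{v\}$, and let $i\in V_1\setminus\{v\}$ and $j\in V_2\setminus\{v\}$ be joined by a path. If $ij$ is not effective, then $v\notin Q$, $iv$ is not effective in $G_1$, and $vj$ is not effective in $G_2$.

Indeed, a shortest $i$–$j$ path is induced and passes through $v$. Its part from $v$ to $j$ could be appended to a path witnessing (P) for $iv$, or added to the set $J$ witnessing (D) for $iv$. The case of $vj$ is symmetric.

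**(O3)** If a non-edge $ij$ is not effective and $K$ is a component of $G-\{i,j\}$, then $G[K\cup\{i,j\}]$ has no two internally disjoint $i$–$j$ paths.

Otherwise, join the interiors of the two paths by a shortest path in $G[K]$. Let $C$ consist of the interiors of the first path and the joining path, and let $D$ be the interior of the second path. Then (D) holds with $I=\{i\}$ and $J=\{j\}$.

**Lemma 5.** *A pair is free if and only if it is not effective.*

*Proof.* Let $ij$ be effective. In case (P), let $c\in Q$ be an interior vertex of the path, let $I\ni i$ and $J\ni j$ be the two subpaths left by deleting $c$, and put $u_c=\gamma(0)/2$. In case (D), assign $\gamma(-\pi/3)$ to the vertices of $C$ and $\gamma(\pi/3)$ to those of $D$. In both cases, assign $\gamma(0)$ to the vertices of $I\cup J$, and give all remaining vertices orthonormal vectors orthogonal to this plane. Let $t$ equal $\ln2$ on $I$, $-\ln2$ on $J$, and zero elsewhere.

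No edge joins $I$ and $J$. Thus each edge has entry $0$, or has entry $1$ and equal values of $t$ at its ends, or has entry $\pm1/2$ and an end with $t=0$. Hence $(t,R)$ is admissible.

In any recompletion, the Gram vectors are constant on each of the chosen connected sets, since they are unit vectors with inner product one along edges. The specified entries then give $\|u_i-2u_c\|^2=0$ in case (P), and $\|u_i-u_C-u_D\|^2=0$ in case (D), where $u_C,u_D$ are the common vectors on $C,D$. The same holds for $u_j$. So the $(i,j)$-entry is $1$, whereas $\max T_{ij}=1/4$. Thus $ij$ is not free.

Conversely, suppose that $ij$ is not effective, and use induction on $|V|$. We may assume $ij\notin E$. If no path joins $i$ and $j$, set all entries between different components to zero, and note that $0\in T_{ij}$. So assume that such a path exists.

If $G-\{i,j\}$ is disconnected, then $G$ is the union of two smaller induced subgraphs meeting in $\{i,j\}$. The claim follows from (O1), induction and Lemma 4(ii). If $G-\{i,j\}$ is connected, then (O3) and Menger's theorem give a vertex $v$ separating $i$ from $j$. The claim follows from (O2), induction and Lemma 4(i). ∎

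Lemma 5 cannot simply be applied repeatedly. After one diagonal of a four-cycle is added as an edge, the other becomes effective. The next lemma handles all chords together.

**Lemma 6.** *If $G$ is a cycle and $Q=\emptyset$, then $\mathcal F_{\rm sp}=\mathcal F_{\rm de}$.*

*Proof.* It suffices to show that each extreme point $(x,w)$ of $\mathcal F_{\rm sp}$ lies in $\mathcal F_{\rm de}$.

Suppose first that $|x_v|=1$ for some $v$. Then (4) forces row $v$ of $W-xx^\top$ to vanish, so $w_{vj}=x_vx_j$ on both edges at $v$. On the path $G-v$, gluing the edges one at a time by Lemma 4(i) shows that the set of all pairs is free. By Lemma 3, the restricted point has a matrix satisfying all the dense constraints. Extending it by $W_{vj}=x_vx_j$ for all $j\in V$ shows that $(x,w)\in\mathcal F_{\rm de}$.

Now let $x\in(-1,1)^n$, take a corresponding admissible $(t,R)$, and put $\theta_e=\arccos R_e$ for $e\in E$. There are two cases.

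*All inequalities (2) are strict.* Let $\mathcal P$ be the polytope defined by the box and the McCormick inequalities on $E$. By Theorem 2 and continuity, all points of $\mathcal P$ near $(x,w)$ lie in $\mathcal F_{\rm sp}$. So $(x,w)$ is a vertex of $\mathcal P$. Each $w_{ij}$ is then an endpoint of its McCormick interval:
$$w_{ij}=\sigma_{ij}\bigl(1-|x_i-\sigma_{ij}x_j|\bigr),\qquad\sigma_{ij}\in\{-1,1\}.$$
Replacing $x$ by $\lambda x$ in these formulas gives points of $\mathcal P$ that depend affinely on $\lambda$ near $1$. Hence $x=0$, as also follows from the half-integrality theorem of Padberg [16]. Every $T_{ij}$ is now $[-1,1]$, so $R$ satisfies (7) on all pairs.

*Some inequality (2) is tight.* Number the vertices $1,\dots,n$ along the cycle. Switching a vertex replaces $\theta_e$ by $\pi-\theta_e$ on its two edges, so we may assume that $F$ is the single edge joining $n$ and $1$. Put $u_{n+1}=-u_1$ and $t_{n+1}=-t_1$. The angles $\varphi_l=\angle(u_l,u_{l+1})$ then sum to $\pi$.

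Define $\delta(r,s)=\arccos e^{-|r-s|}\in[0,\pi/2)$. This is a metric on $\mathbb R$, because
$$\cos\bigl(\delta(r,s)+\delta(s,s')\bigr)\le e^{-|r-s|}e^{-|s-s'|}\le e^{-|r-s'|}.$$
Condition (7) on the edges gives $\varphi_l\ge\delta(t_l,t_{l+1})$ for $l=1,\dots,n$. For $i<j\le n$, equation (3) therefore yields
$$\angle(u_i,u_j)\ge\delta(t_i,t_j),\qquad\pi-\angle(u_i,u_j)\ge\delta(t_j,-t_1)+\delta(t_1,t_i)\ge\delta(t_j,-t_i).$$
Taking cosines gives (7) for $ij$. ∎

The last lemma shows that the cycle is the only case in which pairs must be handled together.

**Lemma 7.** *Let $G$ be 2-connected and have a non-edge that is not effective. Then either $G$ is a cycle and $Q=\emptyset$, or there is a non-effective pair $pq$ such that $G-\{p,q\}$ is disconnected and any two vertices in different components of $G-\{p,q\}$ form an effective pair.*

*Proof.* Suppose that $i$ and $j$ lie in different components $I$ and $J$ of $G-\{p,q\}$. By 2-connectivity, every component contains a neighbor of $p$ and a neighbor of $q$. So $ij$ is effective in each of the following situations.

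- (a) $pq\in E$. Take $C=\{p\}$ and $D=\{q\}$.
- (b) There is a third component $K$. Take $C=K\cup\{p\}$ and $D=\{q\}$.
- (c) One of $p,q$, say $p$, is in $Q$. Join a shortest $i$–$p$ path in $G[I\cup\{p\}]$ to a shortest $p$–$j$ path in $G[J\cup\{p\}]$.

It thus suffices to find a non-effective separating pair of one of these types.

Let $ab$ be a non-effective non-edge. By 2-connectivity and (O3), $G-\{a,b\}$ is disconnected. By (b) and (c), we may assume that it has exactly two components and that $a,b\notin Q$.

For each component $K$, adding $ab$ makes $G[K\cup\{a,b\}]$ 2-connected. So the blocks of $G[K\cup\{a,b\}]$ form a chain from $a$ to $b$, and by (O3) there are at least two of them. The two chains form a ring $B_1,\dots,B_m$ with $m\ge4$, in which consecutive members share one vertex, called a joint. By (O1) and repeated use of (O2), no joint is in $Q$, and the two joints of each $B_k$ form a non-effective pair in $B_k$. By Lemma 5, this pair is free in $B_k$.

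If every $B_k$ is an edge, then $G$ is a cycle and $Q=\emptyset$. Otherwise, say that $B_1$ is 2-connected, with joints $p$ and $q$. Then $\{p,q\}$ separates the rest of $B_1$ from the rest of the ring. If $pq\in E$, the pair is of type (a). If not, (O3) shows that $B_1-\{p,q\}$ is disconnected, so the pair is of type (b). It is free in $B_2\cup\dots\cup B_m$ by Lemma 4(i), and hence in $G$ by Lemma 4(ii). By Lemma 5, it is not effective. ∎

We can now prove the characterization.

**Theorem 8** (Path–diamond characterization). *For every $G$, $Q$ and $A\subseteq\bar E$, we have $\mathcal F_A=\mathcal F_{\rm sp}$ if and only if $A$ contains no effective pair.*

*Proof.* Necessity follows from Lemmas 3 and 5. For sufficiency, we show by induction on $|V|$ that the set $A^*(G)$ of all non-effective pairs is free. Fix an admissible $(t,R)$. We may assume that $A^*(G)$ contains a non-edge.

If $G$ is disconnected, apply the induction hypothesis to its components and glue with zeros. By (O1), this covers $A^*(G)$.

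Suppose that $G$ is connected and has a cut vertex $v$. Write $G=G_1\cup G_2$ with both parts smaller and $V_1\cap V_2=\{v\}$, and recomplete both parts by induction. By (O1), this covers the pairs of $A^*(G)$ inside a part. If $v\in Q$, there are no other pairs by (O2), and any gluing works. If $v\notin Q$, glue by (1). The remaining pairs then satisfy (7) by (O2) and Lemma 4(i).

Finally, let $G$ be 2-connected. The first alternative of Lemma 7 is settled by Lemmas 3 and 6, so let $pq$ be as in the second. By Lemma 5, we may assume $R_{pq}\in T_{pq}$. For each component $K$ of $G-\{p,q\}$, let $G_K$ be $G[K\cup\{p,q\}]$ with the edge $pq$ added if it is missing. The restriction of $(t,R)$ is admissible for the smaller graph $G_K$, so it has a recompletion satisfying (7) on $A^*(G_K)$. These recompletions agree on $\{p,q\}$ and can be glued.

By the choice of $pq$, each pair of $A^*(G)$ lies in some $G_K$. It remains to check that a pair effective in $G_K$ is effective in $G$. If $pq\in E$, this is (O1). Otherwise, take an induced $p$–$q$ path $\Pi$ of $G$ with interior in another component. A witness for (P) or (D) in $G_K$ that does not use both $p$ and $q$ is already a witness in $G$. If it uses both, replace the edge $pq$ by $\Pi$ in case (P), and add the interior of $\Pi$ to the set containing $p$ in case (D). ∎

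**Corollary 9** (Clique–cycle characterization). *We have $\mathcal F_{\rm sp}=\mathcal F_{\rm de}$ if and only if every block of $G$ is complete or a cycle, and the neighbors of each vertex of $Q$ are pairwise adjacent.*

*Proof.* Under these conditions, no vertex of $Q$ is a cut vertex or lies in a non-complete block. Recomplete the cycle blocks of length at least four by Lemmas 3 and 6. Then glue the blocks of each component by Lemma 4(i), and glue the components with zeros.

Conversely, suppose that the two sets are equal, so that no pair is effective. The condition on $Q$ follows from (P). A non-complete block is 2-connected and, by (O1), has no effective pair. The second alternative of Lemma 7 is then impossible, so the block is a cycle. ∎

Theorem 8 concerns adding inequalities to the sparse relaxation. The next result concerns deleting one from the dense relaxation while keeping all others.

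**Proposition 10.** *Let $ij$ be a non-edge, and suppose that $G[K\cup\{i,j\}]$ has two internally disjoint $i$–$j$ paths for some component $K$ of $G-\{i,j\}$. Then deleting any one of the four inequalities of $ij$ strictly enlarges $\mathcal F_{\rm de}$. If $G$ is 3-connected, this applies to every non-edge.*

*Proof.* Join the interiors of the two paths by a shortest path $\Pi_3$ in $G[K]$, with ends $c$ and $d$. The cycle formed by the two paths splits into $c$–$d$ paths $\Pi_1\ni i$ and $\Pi_2\ni j$.

Assign vectors $\gamma(\theta)$ to the vertices of $\Pi_1$ and $\Pi_2$, with $\theta$ strictly increasing from $-\pi/3$ at $c$, through $0$ at $i$ or $j$, to $\pi/3$ at $d$. Along the interior of $\Pi_3$, starting next to $d$, use strictly increasing angles in $(\pi/3,2\pi/3)$. Give all other vertices orthonormal vectors orthogonal to the plane.

Then $|R_{iv}|<1$ for $v\notin\{i,j\}$. Let $t_i=\varepsilon>0$, and let all other $t_v$ be zero. For small $\varepsilon$, condition (7) holds on every pair except $ij$. Since $R_{ij}=1$, exactly one inequality of $ij$ fails, namely the one with $(\alpha,\beta)=(-1,1)$.

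Take any recompletion. Follow $\Pi_1$ and then $\Pi_3$, and replace the final vector $u_c$ by $-u_c$. The consecutive angles are specified and sum to $\pi$. By (3), $\angle(u_c,u_i)=\angle(u_i,u_d)=\pi/3$ and $\angle(u_c,u_d)=2\pi/3$, so $u_i=u_c+u_d$. The same argument with $\Pi_2$ gives $u_j=u_c+u_d$. Thus every recompletion violates that inequality, and the corresponding point is outside $\mathcal F_{\rm de}$. Switching $i$, $j$ or both treats the other three inequalities.

If $G$ is 3-connected, then $G-\{i,j\}$ is connected, and Menger's theorem supplies the two paths. ∎

**Remark 1.** Chordal decomposition [10] replaces the semidefinite constraint by constraints on the cliques of a chordal extension of $G$. By Theorem 1, imposing the McCormick inequalities inside those cliques gives $\mathcal F_A$, where $A$ is the set of added edges. For a 3-connected graph, this equals $\mathcal F_{\rm de}$ only if the extension is complete. This is so even for wheels, which have treewidth three.

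## 5 Quantifying the gap between the sparse and dense relaxations

The results above do not say how far the optimal values can differ. Let $f$ be a linear combination of the variables $x_i$, the products $x_ix_j$ with $ij\in E$, and the squares $x_i^2$ with $i\in Q$, so that $f(0)=0$. Let $v_A(f)$, $v_{\rm sp}(f)$ and $v_{\rm de}(f)$ be the maxima of its linearization over $\mathcal F_A$, $\mathcal F_{\rm sp}$ and $\mathcal F_{\rm de}$.

**Theorem 11.**

*(i) We always have $v_{\rm sp}(f)\le\frac32v_{\rm de}(f)$. The ratio $3/2$ is attained by an instance with three variables on which the dense relaxation is exact.*

*(ii) Let $Q=\emptyset$ and $A\ne\bar E$, and let $\rho$ be the spectral radius of the adjacency matrix of $(V,\bar E\setminus A)$. Then*
$$v_A(f)\le\frac{3\rho+2}{2\rho+2}\,v_{\rm de}(f).$$
*For each positive integer $\rho$, this constant is best possible, even for $A=\emptyset$. In particular, $3/2$ is also the supremum of the ratio over problems without squares.*

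*Proof.* We start with the upper bounds. For a pair $ij$, let $\mu_{\alpha\beta}$ be the left side of (6). Evaluate the quadratic form of $M(x,W)$ at the vector with first entry $1$, entries $\alpha,\beta$ at $i,j$, and zeros elsewhere. This gives
$$0\le W_{ii}+W_{jj}-1+2\mu_{\alpha\beta},$$
so $\mu_{\alpha\beta}\ge-1/2$. Multiplying $(x,W)$ by $2/3$ preserves (4) and turns this slack into $\frac13+\frac23\mu_{\alpha\beta}\ge0$. Hence $\frac23\mathcal F_{\rm sp}\subseteq\mathcal F_{\rm de}$, which gives the bound in (i).

For (ii), let $W$ be a feasible matrix for $(x,w)\in\mathcal F_A$. Any two slacks of a pair sum to $2(1\pm x_i)$, $2(1\pm x_j)$ or $2(1\pm W_{ij})$, so at most one is negative. Put $S_{ij}=S_{ji}=\alpha\beta$ if the slack $\mu_{\alpha\beta}$ of $ij$ is negative, and let all other entries of $S$ be zero. The nonzero entries lie on omitted pairs, so the spectral radius of $S$ is at most $\rho$, and $\mathbf I+S/\rho\succeq0$. Set
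$$\lambda=\frac{2\rho+2}{3\rho+2},\qquad x'=\lambda x,\qquad W'=\lambda W+(1-\lambda)(\mathbf I+S/\rho).$$
Then $(x',W')$ satisfies (4), and $W'_{ij}=\lambda w_{ij}$ on $E$. Its slacks are
$$\lambda\mu_{\alpha\beta}+(1-\lambda)(1+\alpha\beta S_{ij}/\rho).$$
If $\mu_{\alpha\beta}\ge0$, this is nonnegative because $\rho\ge1$. Otherwise it is at least $-\lambda/2+(1-\lambda)(1+1/\rho)=0$. Hence $\lambda\mathcal F_A\subseteq\mathcal F_{\rm de}$.

We next attain the ratio in (i). Take the path $\xi$–$\eta$–$\zeta$ with $Q=V$, and let
$$\begin{aligned}g(\xi,\eta,\zeta)&=-\xi-\zeta-\tfrac12(\xi^2+\zeta^2)-\tfrac92\eta^2+3\eta(\xi-\zeta)\\&=1-(1+\xi)(1+\zeta)-\tfrac12(3\eta-\xi+\zeta)^2.\end{aligned}\tag{8}$$
The first line shows that the product $\xi\zeta$ is absent. The second gives $v_{\rm de}(g)\le1$, and $g(-1,0,-1)=1$, so the dense relaxation is exact.

Let $M(x,W)$ be the Gram matrix of
$$p_0=(1,0),\quad p_\xi=\bigl(-\tfrac12,\tfrac{\sqrt3}2\bigr),\quad p_\eta=\bigl(0,\tfrac1{\sqrt3}\bigr),\quad p_\zeta=\bigl(-\tfrac12,-\tfrac{\sqrt3}2\bigr).$$
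All slacks on the two edges have the form $1\pm\frac12\pm\frac12$, so the point lies in $\mathcal F_{\rm sp}$. In the second line of (8), the product linearizes to $-1/2$ and the square to $0$. Thus $v_{\rm sp}(g)=3/2$.

Finally, fix positive integers $\rho$ and $m$. Partition $V$ into $X,Y,Z$ with $|X|=|Z|=\rho$ and $|Y|=m$. Let every pair be an edge except those between $X$ and $Z$. For $A=\emptyset$, the omitted pairs form $K_{\rho,\rho}$, whose spectral radius is $\rho$. Let $\xi,\eta,\zeta$ be the averages of the variables in $X,Y,Z$, and put
$$f=g(\xi,\eta,\zeta)+\frac1{2\rho^2}\sum_{v\in X\cup Z}x_v^2+\frac9{2m^2}\sum_{v\in Y}x_v^2.$$
All squares cancel, so $f$ is an objective for this graph with $Q=\emptyset$. The linearization of $(1+\xi)(1+\zeta)$ is an average of McCormick slacks. Hence (8) and $W_{vv}\le1$ give
$$v_{\rm de}(f)\le1+\frac1\rho+\frac9{2m}.$$

Assign $p_\xi$, $p_\eta$ and $p_\zeta$ to all vertices of $X$, $Y$ and $Z$, respectively. The slacks inside $X$ or $Z$ are $0$, $1$ or $3$, and those inside $Y$ are $1\pm\frac13$. The other edges were checked above. This point is therefore in $\mathcal F_{\rm sp}$, and it gives $v_{\rm sp}(f)\ge\frac32+\frac1\rho$. As $m\to\infty$, the quotient of the two bounds tends to $(3\rho+2)/(2\rho+2)$. ∎

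**Remark 2.** The scaling by $2/3$ is elementary, and we claim no novelty for it. It uses none of the McCormick inequalities. The examples therefore show that imposing them only on the products that occur leaves the worst ratio as large as imposing none. Linear terms are needed for this. If $f$ has none, replacing $x$ by $0$ keeps the objective value and satisfies (6) on all pairs. In particular, the Hadamard gap of [19] is the same for both forms of SDP-RLT.

## 6 Conclusion

We determined when the McCormick inequalities of absent products strengthen the SDP-RLT relaxation. For any set of such products, this happens exactly when one of them is joined by an induced path through a squared variable or is the missing edge of an induced diamond minor. Without squares, the sparse and dense forms agree precisely on graphs whose blocks are cliques or cycles. On 3-connected graphs, every inequality of an absent product is indispensable in the dense form. The worst ratio between the optimal values is $3/2$.

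One question is not settled here, namely the smallest sets $A$ with $\mathcal F_A=\mathcal F_{\rm de}$ for a general graph. For $Q=\emptyset$, Lemmas 4 and 6 show that pairs not lying in a common block, and pairs inside a cycle block, can all be omitted. By Proposition 10, a non-edge inside a block must be kept if deleting its ends leaves that block connected. The open case is that of nonadjacent separating pairs in blocks other than cycles.
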